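# On the limit of improved estimation of ordered scale parameters under doubly type-II censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several estimators are known to improve upon the best affine equivariant estimator (BAEE) of an ordered exponential scale parameter under double type-II censoring. We ask how much improvement can be guaranteed. Among all estimators whose risk never exceeds that of the BAEE, for any real locations, we maximize the relative risk improvement that holds for all ordered scales when the locations are zero. Suppose that failures $a,\dots,a+m$ are observed, where $a,m\to\infty$ and $\log a=O(\log m)$. For a class of smooth bowl-shaped losses we find this maximum asymptotically, with its exact constant. It is $(2\sqrt2/\pi)\,m^{-1}\sqrt{a/\log a}$ when $a=o(m)$, and it has order $(n\log n)^{-1/2}$ under proportional censoring of $n$ units. We construct estimators that approach the bound, and we solve the same problem for monotone estimators. For quadratic loss and comparable numbers of observed failures, a double shrinkage version also retains asymptotically the gain of the usual order-restricted estimator.

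**Keywords:** Doubly type-II censored sample, Best affine equivariant estimator, Order restriction, Risk lower bound, Stein effect, Double shrinkage.

## 1. Introduction

A life test can lose observations at both ends. The earliest failures may occur before monitoring starts, and the test may stop before the last units fail. If only the $a$-th to the $b$-th of $n$ ordered lifetimes are recorded, the sample is doubly type-II censored.

Stein [21] showed that the BAEE of a normal variance is inadmissible when the mean is unknown, and Arnold [1] proved the exponential analogue. Smooth improvements come from the methods of [6] and [14]; see [13] for a recent extension. For one doubly censored exponential sample, dominating estimators were given by Elfessi [8], Madi [15], and Patra, Kumar and Kibria [18]. Bajpai and Patra [2] passed to two populations with ordered scales. Their estimators use both the order restriction and the smallest observed failures.

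These works prove domination, and its size has been assessed numerically. To our knowledge, none bounds the gain of an arbitrary dominating estimator under censoring. The closest studies of the size of the gain, by Rukhin [19] and Rukhin and Ananda [20], concern the normal variance. We obtain a sharp bound in the model of [2]. Our formulation, doing well on a submodel subject to a global risk bound, goes back to [10] and [3].

For $i=1,2$, take independent samples of size $n_i$ from the densities $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$, and observe the order statistics of ranks $a_i,\dots,b_i$. The parameter space is
$$\Theta=\{\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2):\ \mu_1,\mu_2\in\mathbb R,\ 0<\sigma_1\le\sigma_2\}.$$
Let $\Theta_0$ be the subset where $\mu_1=\mu_2=0$.

We estimate $\sigma_i$ for either value of $i$. We drop this index and call the other one $j$. Put $m=b-a$ and $k=n-a+1$. The statistics $X=X_{(a)}$ and $V=\sum_{r=a+1}^b(n-r+1)(X_{(r)}-X_{(r-1)})$ are independent and sufficient for $(\mu,\sigma)$. They satisfy
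$$X=\mu+\sigma W,\quad W=\sum_{r=k}^n\frac{E_r}{r},\qquad V=\sigma mS,\quad mS\sim \mathrm{Gamma}(m,1),$$
where the $E_r$ are independent standard exponentials. Define
$$\xi=\sum_{r=k}^n\frac1r,\qquad \tau^2=\sum_{r=k}^n\frac1{r^2},\qquad I=\frac{\xi^2}{\tau^2},\qquad J=\frac{mI}{m+I}.$$

The loss is $L(\delta/\sigma)$. We impose the following conditions on it and on the sequence of designs.

**(L)** $L$ is $C^3$ on $(0,\infty)$, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Also $L(1)=0$, $L''(1)>0$, and $|L'''(t)|\le C(t^C+t^{-C})$ for some $C$.

**(D)** $a\to\infty$, $m\to\infty$ and $\log a=O(\log m)$. The design of sample $j$ is arbitrary.

The BAEE is $\delta_0=c_0V$, where $c_0$ minimizes $EL(cmS)$. Its constant risk is denoted by $R_0$.

**Example 1.1.** Condition (L) holds for the quadratic loss $L_1(t)=(t-1)^2$, the entropy loss $L_2(t)=t-\log t-1$ and the symmetric loss $L_3(t)=t+t^{-1}-2$. The values of $1/c_0$ are $m+1$, $m$ and $\sqrt{m(m-1)}$.

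Write $\mathrm{RRI}(\theta,\delta)=1-R(\theta,\delta)/R_0$. Let $\mathcal D$ consist of all positive estimators based on the two censored samples, equivariant or not, with $\mathrm{RRI}\ge0$ on $\Theta$. Let $\mathcal D^\uparrow$ consist of those that depend only on the four sufficient statistics and are nondecreasing in $X>0$ when the other three are fixed. The largest *guaranteed improvements* are
$$G=\sup_{\delta\in\mathcal D}\inf_{\theta\in\Theta_0}\mathrm{RRI}(\theta,\delta),\qquad G^\uparrow=\sup_{\delta\in\mathcal D^\uparrow}\inf_{\theta\in\Theta_0}\mathrm{RRI}(\theta,\delta).$$
Thus $G$ is the highest level to which a whole RRI curve at zero locations, as plotted against $\sigma_1/\sigma_2$ in [2], can be lifted.

**Theorem 1.1.** *Under (L) and (D),*
$$mG\sim\frac{2\sqrt2}{\pi}\,\frac{\sqrt{J\log J}}{\log I},\qquad mG^\uparrow\sim\frac{8}{\sqrt{2\pi}}\,\frac{\sqrt J}{\log I}.$$

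Under quadratic loss $R_0=1/(m+1)$, so $mG$ measures the improvement in additional observed failures. Without left censoring it is less than one failure. With left censoring it is unbounded, although the truncated estimators of [2] guarantee a vanishing part of one failure.

The proofs use classical tools: Hunt–Stein averaging [12], integration by parts against a prior [7, 9], and the extremal property of the Fejér kernel (see [4]). Corrections of reciprocal logarithmic form, like the one in Section 4, occur in [17].

Section 2 collects preliminary results. Section 3 proves the upper bounds in Theorem 1.1, and Section 4 constructs estimators matching them. Section 5 treats special sampling schemes, and Section 6 gives the comparison with [2].

## 2. Preliminary results

Unless stated otherwise, (L) and (D) hold and statements refer to all sufficiently late designs. Constants $c,C>0$ may change from line to line. They never depend on $\theta$ or on the choice of $\delta\in\mathcal D$. We normalize $L''(1)=2$ and write $\phi$ for the standard normal density. Put
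$$\epsilon=I^{-1/2},\quad s=J^{-1/2}=(\epsilon^2+m^{-1})^{1/2},\quad \Lambda_0=\log\frac1\epsilon,\quad\Lambda=\log\frac1s,\quad M=\Lambda^2.$$
The bounds $\tau^2\ge k^{-1}-(k+a)^{-1}$ and $\xi\ge k\tau^2$, with the Cauchy–Schwarz inequality, give
$$\frac{ka}{k+a}\le k^2\tau^2\le I\le a.\tag{2.1}$$
Since $k>m$, we have $J\ge\min(a,m)/3$. Hence $s\to0$ and $\Lambda\le\Lambda_0\le C\Lambda$. The right sides in Theorem 1.1 equal
$$D_*=\frac{2\sqrt\Lambda}{\pi s\Lambda_0},\qquad D_*^\uparrow=\frac{4\phi(0)}{s\Lambda_0}.$$

Define
$$N=\frac{W-\xi}\tau,\qquad N_1=\sqrt m\,(S-1),\qquad N_2=\frac{\epsilon N-(S-1)}s.$$
We index the location by $\lambda=1+\mu/(\xi\sigma)=1+sy$, and use the statistics
$$Z=\frac{mX}{\xi V}=\frac{\lambda+\epsilon N}S,\qquad \tilde Z=\frac{Z-1}s=\frac{y+N_2}S.$$

**Lemma 2.1.** *Let $Y$ be $N$, $N_1$ or $N_2$, with density $f_Y$. Then $f_Y,f_Y',f_Y''$ are bounded by an absolute constant, and*
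$$\|f_Y-\phi\|_\infty+\|f_Y'-\phi'\|_\infty\le Cs,\qquad P(|Y|\ge t)\le3e^{-t/2}.$$

**Proof:** By (2.1), $(k\tau)^{-2}\le a^{-1}+k^{-1}\le s^2$. So each $Y$ has the form $\sum u_r(E_r-1)$ with $\sum u_r^2=1$ and $|u_r|\le s$.

When $s^2\le1/6$, concavity of the logarithm shows that its characteristic function satisfies
$$|\varphi(t)|=\prod(1+u_r^2t^2)^{-1/2}\le(1+t^2/6)^{-3}.$$
The same bound holds for $e^{-t^2/2}$. Taylor's formula gives $|\log\varphi(t)+t^2/2|\le s|t|^3/3$. Thus $|\varphi(t)-e^{-t^2/2}|\le s|t|^3(1+t^2/6)^{-3}$, and Fourier inversion proves the claims on the density.

Finally, $-v-\log(1-v)\le v^2$ for $|v|\le1/2$, so $Ee^{\pm Y/2}\le e^{1/4}$. ∎

If $|y|\le M/2$ and $|\tilde Z|>M$, then $|N_1|+|N_2|\ge M/2$, because $M\le\sqrt m$. Likewise, if $|y|\ge2M$ and $|\tilde Z|\le M$, then $|N_1|+|N_2|\ge|y|/2$. Therefore
$$P(|\tilde Z|>M)\le6e^{-M/8}\ \ (|y|\le M/2),\qquad P(|\tilde Z|\le M)\le6e^{-|y|/8}\ \ (|y|\ge2M).\tag{2.2}$$

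Let $\ell(u)=L(e^u)$ and $U=\log(\delta_0/\sigma)=u_0+\log S$. With $g$ the density of $U$, define
$$w(u)=\frac m{2g(u)}\int_u^\infty\ell'g,\qquad w=w(U),\qquad \varrho=\tfrac12\ell'(U)-(S-1).$$

**Lemma 2.2.** *We have $u_0=O(1/m)$, $mR_0\to1$, $\|\varrho\|_2=O(1/m)$, $w\ge0$ and $\|w-1\|_2=O(m^{-1/2})$.*

**Proof:** Here $\ell(0)=\ell'(0)=0$, $\ell''(0)=2$ and $|\ell'''(u)|\le Ce^{C|u|}$. Also $E\log S=O(1/m)$, and for fixed $q$ we have $\|\log S\|_q=O(m^{-1/2})$ and $ES^{\pm q}=O(1)$.

Thus $R_0\le E\ell(\log S)=O(1/m)$, which forces $u_0\to0$ because $\ell$ is bounded away from zero outside each neighbourhood of $0$. The equation $0=E\ell'(U)=2u_0+O(m^{-1}+u_0^2)$ then gives $u_0=O(1/m)$. The claims on $R_0$ and $\varrho$ follow by Taylor's formula. Since $\ell'$ changes sign once, from negative to positive, and $E\ell'(U)=0$, we have $w\ge0$.

Next, $g'=-m(S-1)g$, so $(w-1)g=m\int_u^\infty\varrho g$, and $E\varrho=0$. We use Bobkov's inequality [5]: if a real variable $U$ has a log-concave density, then $\operatorname{Var}\zeta(U)\le12\operatorname{Var}(U)\,E\zeta'(U)^2$. For smooth $\zeta$ with compactly supported derivative, it gives
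$$|E[(w-1)\zeta'(U)]|=m|E[\varrho\,\zeta(U)]|\le Cm^{-1/2}\|\zeta'(U)\|_2.$$
Duality completes the proof. ∎

For bounded measurable $\psi$, put
$$A_\psi(\lambda)=mE[\ell'(U)\psi(Z)],\qquad Q_\psi(\lambda)=E\psi(Z)^2.$$
If $\psi$ is also absolutely continuous and $z\psi'(z)$ is bounded, integration by parts in $U$ gives
$$A_\psi(\lambda)=-2E[wZ\psi'(Z)].\tag{2.3}$$
Identities below that do not involve $\psi'$ are first derived for smooth, compactly supported $\psi$. They extend to bounded measurable $\psi$ by dominated convergence, since $Z$ has a density.

Define the kernel $P_y$ by $E[wZ\zeta(\tilde Z)]=\int\zeta(x)P_y(x)\,dx$ for test functions $\zeta$.

**Lemma 2.3.**

*(i) For $|x|\le4M$ and $|y|\le2M$,*
$$|P_y(x)-\phi(x-y)|+|P_y'(x)-\phi'(x-y)|\le s\Lambda^C.$$

*(ii) If $\psi(z)=0$ for $|z-1|\le sM$, then $|A_\psi(1+sy)|\le CQ_\psi(1+sy)^{1/2}$ for $|y|\le M/2$.*

**Proof:** Write $z=1+sx$. By Lemma 2.1 we may replace $\phi$ by $f_{N_2}$ in (i).

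*Case $I\le m$.* Here $1\le s/\epsilon\le\sqrt2$. Conditioning on $S$ gives
$$P_y(x)=\frac s\epsilon E\Big[zwSf_N\Big(\frac{zS-\lambda}\epsilon\Big)\Big],\qquad f_{N_2}(x-y)=\frac s\epsilon Ef_N\Big(\frac{z-\lambda+S-1}\epsilon\Big).$$
The arguments of $f_N$ differ by $(z-1)(S-1)/\epsilon$. This difference, $zwS-1$ and $zwS^2-1$ are all $O(sM)$ in $L^1$. The bounds on $f_N,f_N',f_N''$ now give (i).

For (ii), integrate (2.3) by parts in $N$:
$$A_\psi=2E[wK\psi(Z)],\qquad K=1+\Big(\frac\lambda\epsilon+N\Big)\frac{f_N'(N)}{f_N(N)}.$$
Since $e^{-W}\sim\mathrm{Beta}(k,a)$, the score equals $\tau\{(a-1)/(e^W-1)-k\}$. It has the law of $k\tau\{(T_k/k)(a-1)/T_a-1\}$, where $T_k,T_a$ are independent gamma variables of shapes $k,a$. Its $L^8$ norm is $O(k\tau(k^{-1/2}+a^{-1/2}))=O(1)$, because $k^2\tau^2\le\min(a,2k)$. Hence $\|K\|_4\le C/s$. By independence of $w$ and $K$, and by (2.2),
$$\|wK1_{|\tilde Z|>M}\|_2\le\|w-1\|_2\|K\|_2+\|K\|_4P(|\tilde Z|>M)^{1/4}\le C.$$
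Cauchy–Schwarz gives (ii).

*Case $I>m$.* Here $1\le s\sqrt m\le\sqrt2$. Part (ii) follows from (2.2) and $m\|\ell'(U)\|_4\le C/s$.

For (i), regard $S$ and $U$ as functions of the value $t$ of $N_1$, and set
$$\omega(t)=wSf_{N_1}(t)=\tfrac12\sqrt m\,E[\ell'(U);N_1>t].$$
Then
$$\omega-Sf_{N_1}=\sqrt m\,E[\varrho;N_1>t],\quad \omega'=-\tfrac12\sqrt m\,\ell'(U)f_{N_1},\quad f_{N_1}'=-\frac{t+m^{-1/2}}Sf_{N_1}.$$
Thus $|\omega-f_{N_1}|+|\omega'-f_{N_1}'|\le CsM^2$ for $|t|\le10M$. Everywhere $|\omega|+|\omega'|\le C\sqrt m$, since multiplication by a fixed power of $S$ only shifts the gamma shape and changes the normalizing constant by a bounded factor.

Conditioning on $N$ gives
$$P_y(x)=s\sqrt m\,E\omega(T),\qquad f_{N_2}(x-y)=s\sqrt m\,Ef_{N_1}(zT),\qquad T=\sqrt m\Big(\frac{\lambda+\epsilon N}z-1\Big).$$
On $\{|N|\le M\}$ we have $|T|\le10M$, and both $zT-T$ and its $x$-derivative are $O(sM^2)$. On the complement, $|\partial_xT|\le C(1+|N|)$, and Lemma 2.1 makes the contribution $o(s)$. This proves (i). ∎

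## 3. Upper bound on the improvement

We first reduce an arbitrary estimator to a function of $Z$. Convexity of the loss is not needed.

**Lemma 3.1.** *There are numbers $\beta\to1$ with the following property. For each $\delta\in\mathcal D$ there is a bounded measurable $\psi$ such that $\tilde A=A_\psi+1/m$ satisfies*
$$\tilde A(\lambda)\ge\beta Q_\psi(\lambda)\ \text{ for all }\lambda,\qquad \tilde A(1)\ge m^2\inf_{\Theta_0}\{R_0-R(\theta,\delta)\}.$$
*If $\delta\in\mathcal D^\uparrow$, then $\psi$ can be taken nonincreasing on $(0,\infty)$.*

**Proof:** Let $\kappa=m^{-1/3}$ and $\beta=\frac12\min_{|u|\le2\kappa}\ell''(u)$. Let $\Phi/m$ be $\log(\delta_0/\delta)$ truncated to $[-\kappa,\kappa]$. On $\{|U|\le\kappa\}$, the bowl shape and Taylor's formula give
$$L(\delta/\sigma)\ge\ell(U-\Phi/m)\ge\ell(U)-\ell'(U)\Phi/m+\beta\Phi^2/m^2.$$
On the complement use $L\ge0$. By Lemma 2.1, $E[\ell(U)+|\ell'(U)|+1;|U|>\kappa]=o(m^{-3})$. Hence
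$$m^2\{R_0-R(\theta,\delta)\}\le E[m\ell'(U)\Phi-\beta\Phi^2]+\frac1{2m}.\tag{3.1}$$

Fix $T>0$ and $\mu_j=0$. Take $\sigma_j=e^T$ if $i=1$ and $\sigma_j=e^{-T}$ if $i=2$. Every $(\mu,\sigma)$ with $|\log\sigma|\le T$ now obeys the order restriction. By sufficiency and Jensen's inequality, we may replace $\Phi$ in (3.1) by its conditional expectation $\Phi_T(Z,\log(V/m))$. Set
$$\psi(z)=\frac1{2T}\int_{-T}^T\Phi_T(z,t)\,dt.$$

Keep $\lambda$ fixed and average (3.1) over $t=\log\sigma\in[-T,T]$. The average of $\Phi_T(Z,t+\log S)$ differs from $\psi(Z)$ by at most $m\kappa|\log S|/T$. Apply Jensen's inequality again, and choose $T$ so large that the resulting error is below $1/(2m)$ for all $\lambda$. This gives both inequalities. Each operation preserves the stated monotonicity. ∎

**Theorem 3.2.** *Under (L) and (D), $mG\le(1+o(1))D_*$ and $mG^\uparrow\le(1+o(1))D_*^\uparrow$.*

**Proof:** Take $\psi$ from Lemma 3.1 and write $Q=Q_\psi$. Since $mR_0\to1$, it suffices to bound $\tilde A(1)$ uniformly in $\delta$. We bound the area under $\tilde A$, and then the height to which that area can be concentrated.

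*Step 1: the area.* Let $\zeta$ be continuous, equal to $1$ on $[-1,1]$, zero outside $(-\Lambda_0+\log\Lambda_0,\ \Lambda_0^2)$, and linear on the two remaining intervals. Put $\Pi(\lambda)=\zeta(\log\lambda)^2/\lambda$ for $\lambda>0$.

Since $Z\psi'(Z)=(\lambda+\epsilon N)\partial_\lambda\psi(Z)$, integration of (2.3) by parts in $\lambda$ gives
$$\int\Pi A_\psi=2\int E\big[w\psi(Z)\{(\lambda\Pi)'+\epsilon N\Pi'\}\big]d\lambda\le2\|w\|_2\int\sqrt{\Pi Q\,\mathcal I}.$$
Here, on $\{\Pi>0\}$,
$$\mathcal I=\frac{\{(\lambda\Pi)'\}^2+\epsilon^2\Pi'^2}\Pi=\frac{4\zeta'^2}\lambda+\frac{\epsilon^2(2\zeta'-\zeta)^2}{\lambda^3}.$$
Direct integration gives $\int\mathcal I=(4+o(1))/\Lambda_0$, $\int_{1/e}^e\mathcal I=O(\epsilon^2)$ and $m^{-1}\int\Pi=o(1/\Lambda_0)$.

Because $\beta Q\le\tilde A$, for every $\alpha>0$ we have
$$2\|w\|_2\sqrt{\Pi Q\,\mathcal I}\le\alpha\Pi\tilde A+\frac{\|w\|_2^2}{\alpha\beta}\mathcal I.$$
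Use $\alpha=\epsilon$ on $[1/e,e]$ and $\alpha=1$ elsewhere. The integrals of $\Pi\tilde A$ outside $[1/e,e]$ cancel, leaving
$$\int_{1/e}^e\tilde A(\lambda)\frac{d\lambda}\lambda\le\frac{4+o(1)}{\Lambda_0}.\tag{3.2}$$

*Step 2: the local form.* Substituting $z=(\lambda+\epsilon N)/S$, and using $S\to1$ and $\epsilon N\to0$ in probability, we get $\int_{1/e}^eQ\ge\frac12\int_{1/2}^2\psi^2$. So (3.2) yields $\int_{1/2}^2\psi^2\le C$. Define
$$\Psi(x)=\psi(1+sx)1_{|x|\le M},\qquad F(y)=2\int\Psi(x)\phi'(x-y)\,dx.$$
Then $\|\Psi\|_2+\|F\|_\infty\le Cs^{-1/2}$ and $\|\Psi\|_1\le C\Lambda s^{-1/2}$.

By (2.3), the part of $\psi$ on $|z-1|\le sM$ contributes $2\int\Psi P_y'$ to $sA_\psi$. Apply Lemma 2.3(i) to this part and Lemma 2.3(ii) to the rest. For $|y|\le M/2$ we obtain
$$|s\tilde A(1+sy)-F(y)|\le s^{1/2}\Lambda^C+Cs\tilde A(1+sy)^{1/2}.$$
This first implies $\tilde A(1+sy)\le Cs^{-3/2}$, and then $s\tilde A(1+sy)=F(y)+O(s^{1/4})$. With (3.2) and $\tilde A\ge0$, it follows that
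$$F\ge-Cs^{1/4}\ \text{ on }[-M/2,M/2],\qquad\int_{-M/2}^{M/2}|F|\le\frac{4+o(1)}{\Lambda_0}.\tag{3.3}$$

*Step 3: the height.* Fix $\gamma>0$, and put $B^2=(1+\gamma)\Lambda$ and $\chi(y)=e^{-y^2/(2\Lambda)}$. The function $\chi F$ is a Schwartz function, so Poisson summation gives
$$\frac{2\pi}B\sum_{r\in\mathbb Z}(\chi F)\Big(\frac{2\pi r}B\Big)=\int\chi F+\sum_{r\ne0}\widehat{\chi F}(rB).\tag{3.4}$$
We have $|\hat F(u)|\le2\|\Psi\|_1|u|e^{-u^2/2}$. Convolution with $\hat\chi/(2\pi)$ gives
$$|\widehat{\chi F}(u)|\le C\Lambda s^{-1/2}(1+|u|)\exp\Big\{-\frac{\Lambda u^2}{2(\Lambda+1)}\Big\}.$$
The last sum in (3.4) is therefore $O(\Lambda^Cs^{\gamma/2})$.

The region $|y|>M/2$ contributes $o(s)$ to the first sum and to the integral. By (3.3), the terms with $r\neq0$ on the left total at least $-CMs^{1/4}$. Hence
$$F(0)\le\frac B{2\pi}\cdot\frac{4+o(1)}{\Lambda_0}.$$
Thus $\tilde A(1)\le(\sqrt{1+\gamma}+o(1))D_*$. Since $\gamma$ is arbitrary, the first bound follows.

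*Step 4: monotone estimators.* If $\psi$ is nonincreasing on $(0,\infty)$, then $\int_{1/2}^2\psi^2\le C$ implies $|\Psi|\le C$. So $\nu=-d\Psi$ is a positive measure of bounded mass on $(-M,M)$. Integration by parts gives $F(y)=2\int\phi(x-y)\,\nu(dx)+o(s)$ for $|y|\le M/2$.

By (3.3), $2\nu[-M/4,M/4]\le(4+o(1))/\Lambda_0$. Hence $F(0)\le\phi(0)(4+o(1))/\Lambda_0$, which is the second bound. ∎

## 4. Improved estimation of $\sigma_i$

The estimators below carry a small shrinkage from $Z=0$ out to $Z=1$, where $Z$ concentrates if $\mu=0$. They release most of it there.

Fix $0<\gamma<1/8$ and define
$$h(z)=\frac{2(1-\gamma)}{(1+2\gamma)\Lambda_0+\log\max(|z|,\epsilon^{1+\gamma})}.$$
Then $0<h\le2/(\gamma\Lambda_0)$, and $-2zh'=h^2/(1-\gamma)$ for $|z|>\epsilon^{1+\gamma}$.

With $B^2=(1-\gamma)\Lambda$, let $q$ be one of the functions $q_1(x)=(2\gamma)^{-1}1_{|x|\le\gamma}$ and
$$q_2(x)=\frac1{2\pi}\sqrt{\frac\Lambda{\Lambda-1}}\int_{-B}^B\Big(1-\frac{|u|}B\Big)\exp\Big\{\frac{\Lambda u^2-x^2}{2(\Lambda-1)}\Big\}\cos\frac{\Lambda ux}{\Lambda-1}\,du.$$
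A Gaussian integration for each $u$ shows that
$$(q_2*\phi)(y)=e^{-y^2/(2\Lambda)}\,\frac{1-\cos By}{\pi By^2}\ge0.$$
The second factor is the Fejér density. Hence $\int q_2\to1$ and $(q_2*\phi)(0)=B/(2\pi)$. The definition also gives $|q_2(x)|\le CBs^{-(1-\gamma)/2}e^{-x^2/(2\Lambda)}$.

Finally, put
$$p(x)=(1-2\gamma)q(x)1_{|x|\le M}+\frac\gamma{8M}1_{|x|\le4M},\qquad H(x)=1-\int_{-\infty}^xp,$$
$$\psi(z)=h(z)H\Big(\frac{z-1}s\Big),\qquad \delta_q=\delta_0\exp\{-\psi(Z)/m\}.$$

**Theorem 4.1.** *Assume (L) and (D), and fix $0<\gamma<1/8$. For all sufficiently late designs, $\delta_{q_1}$ and $\delta_{q_2}$ have strictly smaller risk than $\delta_0$ at every point of $\Theta$, and $\delta_{q_1}\in\mathcal D^\uparrow$. Whenever $\mu_i=0$,*
$$m\,\mathrm{RRI}(\theta,\delta_{q_2})\ge(1-7\gamma)D_*,\qquad m\,\mathrm{RRI}(\theta,\delta_{q_1})\ge(1-7\gamma)D_*^\uparrow.$$

**Proof:** Constants may now depend on $\gamma$. The bounds on $q$ give $\gamma/2\le H\le1$ outside $[-M,M]$, and
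$$\|H\|_\infty+\|p\|_\infty+\|p\|_1\le\Lambda^Cs^{-(1-\gamma)/2}\le s^{-1/2}.$$
In particular $|\psi|/m\le m^{-3/4}\le s$. For $q_1$, both factors of $\psi$ are positive and nonincreasing on $(0,\infty)$, which gives the monotonicity.

Let $v=\frac12\sup_{|u-U|\le s}\ell''(u)$ and $\eta=|w-1|+|v-1|$. Then $\|\eta\|_2\le Cs$. By Taylor's formula and (2.3),
$$D(\lambda):=m^2\{R_0-R(\theta,\delta_q)\}\ge D_1+D_2,$$
where
$$D_1=E\big[-2wZh'(Z)H(\tilde Z)-vh(Z)^2H(\tilde Z)^2\big],\qquad D_2=\frac2sE[wZh(Z)p(\tilde Z)].$$

*The term $D_1$.* Let $\mathcal E_0=\{|Z|\le\epsilon^{1+\gamma}\}$ and $\mathcal E_1=\{|\tilde Z|\le M\}$. Off $\mathcal E_1$ we have $H/(1-\gamma)-H^2\ge\gamma^2/2$. So the integrand of $D_1$ is everywhere at least
$$\tfrac12\gamma^2h^2-2\eta h^2-1_{\mathcal E_0}-\Lambda^Cs^{\gamma-1}(1+\eta)1_{\mathcal E_1}.$$

Put $\Lambda_\lambda=\Lambda_0+\log(2+|\lambda|)$. Since $|Z|\le2(1+|\lambda|)$ with probability at least $1/2$, we have $Eh(Z)^2\ge c\Lambda_\lambda^{-2}$. Since $f_N$ is bounded, $P(\mathcal E_0)\le C\epsilon^\gamma$.

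For $|\lambda|\ge4$, the event $|Z|\le|\lambda|^{1/2}$ implies $\epsilon|N|+|\lambda|^{1/2}|S-1|\ge|\lambda|/2$. By Markov's inequality it has probability at most $4s|\lambda|^{-1/2}$.

These bounds give $Eh(Z)^4\le C\Lambda_\lambda^{-4}$ and $P(\mathcal E_0)=o(\Lambda_\lambda^{-2})$, uniformly in $\lambda\in\mathbb R$. By Cauchy–Schwarz,
$$D_1\ge c\Lambda_\lambda^{-2}-\Lambda^Cs^{\gamma-1}P(\mathcal E_1)^{1/2}.\tag{4.1}$$

*The range $|y|\ge2M$.* The integrand of $D_2$ is nonnegative off $\mathcal E_1$, so $D_2\ge-Cs^{-3/2}P(\mathcal E_1)^{1/2}$. Here $\Lambda_\lambda\le C|y|$ and $s^{-2}\le e^{2\sqrt{|y|}}$. By (2.2) and (4.1),
$$D(\lambda)\ge cy^{-2}-Ce^{2\sqrt{|y|}-|y|/16}>0.$$

*The range $|y|\le2M$.* On the support of $p$ we have $h(1+sx)=h(1)+O(sM)$. Lemma 2.3(i) and the definition of $p$ give
$$D_2=\frac{2h(1)}s(p*\phi)(y)+O(\Lambda^Cs^{-1/2}),\qquad (p*\phi)(y)\ge(1-2\gamma)(q*\phi)(y)+\frac\gamma{9M}.$$
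The term $\gamma/(9M)$ contributes at least $c/(s\Lambda^3)$. This exceeds the sum of the error term and the negative term in (4.1). Hence
$$D(1+sy)>\frac{4(1-\gamma)(1-2\gamma)}{(1+2\gamma)s\Lambda_0}(q*\phi)(y)\ge0.$$

This proves domination. For the last assertion, take $y=0$ and use $(q_2*\phi)(0)=B/(2\pi)$, $(q_1*\phi)(0)\ge\phi(\gamma)$ and $mR_0\to1$. ∎

Since $\gamma$ is arbitrary, Theorems 3.2 and 4.1 prove Theorem 1.1.

### 4.1 Double shrinkage improved estimators

The estimator $\delta_q$ uses only sample $i$. The order restriction therefore does not raise the guaranteed level asymptotically, but it does help when the scales are close. We combine the two corrections additively, as in [11] and [2]. A separate argument is needed because $\psi$ can oscillate.

Take quadratic loss and write $m'=b_j-a_j$ and $V'=V_j$. Let $\delta_S$ be the minimum (if $i=1$) or the maximum (if $i=2$) of $\delta_0$ and $(V+V')/(m+m'+1)$. This is the estimator $\delta_{iS1}$ of [2].

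**Theorem 4.2.** *Assume quadratic loss and (D), and let $m'/m$ be bounded away from $0$ and $\infty$. For all sufficiently late designs, $\delta_{DS}=\delta_S+\delta_q-\delta_0$ satisfies*
$$\mathrm{RRI}(\theta,\delta_{DS})\ge\mathrm{RRI}(\theta,\delta_q)+(1-Cm^{-1/4})\,\mathrm{RRI}(\theta,\delta_S)\qquad\text{for all }\theta\in\Theta.$$

**Proof:** Take $\sigma_i=1$. Put $\rho=1/\sigma_j$, $\Delta=\delta_S-\delta_0$, $\mathcal E=\{\Delta\ne0\}$ and $d=R_0-R(\theta,\delta_S)$.

We have $|\delta_q-\delta_0|\le2m^{-3/4}\delta_0$ and $\delta_S\ge c\delta_0$, so $\delta_{DS}$ is positive. The two risk reductions add, apart from the cross term $-2E[\Delta(\delta_q-\delta_0)]$. It therefore suffices to prove
$$E[|\Delta|\delta_0]\le C\sqrt m\,d.\tag{4.2}$$

Given $Y=V'/V$, the variable $V$ is gamma with shape $m+m'$ and rate $1+\rho Y$. On $\mathcal E$,
$$E[V(\delta_S-1)\mid Y]=\frac{(m+m')(1-\rho)Y}{(1+\rho Y)^2}.$$
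Its product with $\Delta/V$, a function of $Y$, is nonpositive. Hence $d=E\Delta^2-2E[\Delta(\delta_S-1)]\ge E\Delta^2$.

The gamma identity $E[(V-m)\Delta]=E[V\partial_V\Delta]$ gives
$$d+E\Delta^2=-2E[(\delta_0-1)\Delta]=\frac{2E[V'1_{\mathcal E}]}{(m+1)(m+m'+1)}.$$
Thus $E[V'1_{\mathcal E}]\le Cm^2d$.

If $i=2$, then $\mathcal E=\{\delta_0<V'/m'\}$. Since $E[\delta_0(\delta_0-1);V<t]\le0$ for every $t$, we get
$$E[\delta_0^21_{\mathcal E}]\le E[\delta_01_{\mathcal E}]\le E[V'1_{\mathcal E}]/m'\le Cmd.$$
Cauchy–Schwarz gives (4.2).

If $i=1$, then $\rho\le1$ and $\mathcal E=\{V>\kappa V'\}$ with $\kappa=(m+1)/m'$. The conditional density of $V'$ given $\mathcal E$ is proportional to $t^{m'-1}e^{-\rho t}P(V>\kappa t)$. Its ratio to $t^{m'-1}e^{-(1+\kappa)t}$ is nondecreasing, so $E[V'\mid\mathcal E]\ge m'/(1+\kappa)$. Hence $P(\mathcal E)\le Cmd$, and
$$E[|\Delta|\delta_0]=E|\Delta|+\tfrac12(d+E\Delta^2)\le\sqrt{d\,P(\mathcal E)}+d\le C\sqrt m\,d.$$
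This proves (4.2). ∎

## 5. Special sampling schemes

### 5.1 I.I.D. sample and type-II censoring

Under quadratic loss, every design with $m\ge1$ satisfies $G\le a/(b+1)$. To see this, reveal that the locations vanish, disclose the $a-1$ missing failures, and fix $\sigma_j=1$. What remains is the estimation of a gamma scale with shape $b$, restricted to a half-line. Such a restriction leaves the minimax risk $1/(b+1)$ unchanged [16], so $G\le1-(m+1)/(b+1)$.

In particular, $mG<1$ for complete and for right-censored samples, where $a=1$.

### 5.2 Light left censoring

If $a\to\infty$ and $a=o(m)$, then (2.1) gives $I\sim J\sim a$. Under (L),
$$mG\sim\frac{2\sqrt2}\pi\sqrt{\frac a{\log a}},\qquad mG^\uparrow\sim\frac8{\sqrt{2\pi}}\frac{\sqrt a}{\log a}.$$
Of the $a$ failures that the BAEE forgoes, a dominating estimator can thus be guaranteed to recover about $0.90\sqrt{a/\log a}$ on $\Theta_0$, and no more.

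### 5.3 Proportional censoring

Let $a/n\to p_0>0$ and $m/n\to p_1>0$. Then $I/n\to\iota=(1-p_0)\log^2(1-p_0)/p_0$. Under (L),
$$G\sim\frac{2\sqrt2}\pi\sqrt{\frac{\iota}{p_1(p_1+\iota)}}\ \frac1{\sqrt{n\log n}}.$$

### 5.4 Heavy censoring at both ends

Let $a\le n/2$ and $\log a/\log m\to\alpha\in(1,\infty)$, with $m\to\infty$. Then $a/2\le I\le a$ and $J\sim m$. Under (L),
$$G\sim\frac{2\sqrt2}{\pi\alpha\sqrt{m\log m}}.$$
For a given number of observed failures, the guaranteed improvement therefore first rises with the depth of left censoring and then slowly falls.

## 6. Comparison with existing estimators

Consider the losses $L_1,L_2,L_3$. The truncated estimators $\delta_{1S1},\delta_{1S2},\delta_{1S3},\delta_{2S1}$ of [2] equal the BAEE once $V_1/V_2$ is small enough. The ratio of its generalized Bayes boundary estimators to the BAEE tends to one as $V_1/V_2\to0$. Letting $\sigma_1/\sigma_2\to0$, Fatou's lemma shows that none of these guarantees a positive improvement on $\Theta_0$.

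Two further estimators in [2] concern $\sigma_2$. The first is $\delta_{2S2}=\min\{c_0V,\beta^*(V+kX)\}$ for $X>0$, and $\delta_0$ otherwise. Here $1/\beta^*$ equals $m+2$, $m+1$ and $\sqrt{m(m+1)}$ for the three losses. The second is $\delta_{2S3}=\delta_{2S1}+\delta_{2S2}-\delta_0$.

**Theorem 6.1.** *Assume (D) and one of the losses $L_1,L_2,L_3$, and put $\nu=\min(a,m)$. For $\delta=\delta_{2S2}$ or $\delta_{2S3}$,*
$$m\inf_{\Theta_0}\mathrm{RRI}(\theta,\delta)\le C(8^\nu/\nu!)^{1/2}\to0.$$

**Proof:** By the same use of Fatou's lemma, it suffices to treat $\delta_{2S2}$. Put $\psi(Z)=m(1-\delta_{2S2}/\delta_0)$. Since $c_0/\beta^*\le1+2/m$, we have $0\le\psi\le2$, and $\psi(z)$ vanishes unless $0<k\xi z<2$. By (2.1), $k\xi\ge k^2\tau^2\to\infty$.

Convexity of $L$ and Lemma 2.3(ii) now give, at $\mu=0$,
$$m^2(R_0-R)\le A_\psi(1)\le CP(kW<2S)^{1/2}.$$
At least $\nu$ of the coefficients $k/r$ in $kW$ are at least $1/2$. With $T_\nu\sim\mathrm{Gamma}(\nu,1)$ independent of $S$, the probability is therefore at most $P(T_\nu<4S)\le4^\nu ES^\nu/\nu!\le8^\nu/\nu!$. ∎

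## 7. Conclusions

Under (L) and (D) we have found the exact asymptotic value of the improvement over the BAEE that a dominating estimator can guarantee at zero locations. The value is the same for both ordered scales and for all losses in the class. Monotonicity in the smallest observed failure costs a factor of order $\sqrt{\log J}$. Under quadratic loss, with comparable numbers of observed failures, the optimal level can be approached while keeping almost all the gain of the order-restricted truncated estimator.

The results are asymptotic, and we make no claim about the size of the gain in small samples. The upper bound uses domination at negative locations, as the model of [2] requires. It does not cover the smaller model with $\mu_1,\mu_2\ge0$.
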